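# Proofreading without COPY: Mamba Needs Exactly Two Recurrent Layers for Bounded Edit Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Mamba compresses its context into a fixed state, and so it needs linear size to COPY a long string. The known construction for edit distance with Chain of Thought (CoT) is built on COPY and inherits this size. This leaves a question open: *can a Mamba that is far too small to copy a text still count the mistakes in someone else's copy?* We show that the answer depends on the number of recurrent layers. First, one selective layer with bounded writes and a noise-tolerant read-out needs size $n^{\Omega(1)}$ just to decide whether two strings of length at most $n$ are within one edit. Further, two recurrent layers with random weights, together with $O(\log\log n)$ tokenwise layers, compute the exact edit distance up to any threshold $k$ at size $\mathrm{poly}(k,\log n)$. They generate nothing until the input ends, and the total inference cost drops from $O(n^3)$ to $n\cdot\mathrm{poly}(k,\log n)$. To our knowledge, this is the first edit distance sketch computed by a bounded number of linear recurrences. Finally, a model that must print the dynamic programming table needs linear memory even at distance one.

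## 1 Introduction

Mamba (Gu and Dao, 2023) replaces attention by a linear recurrence with input-dependent coefficients. A prompt can then be processed by parallel scans, and the cost of a generated token does not depend on the context length. The price is limited memory: reproducing a string of length $n$ takes $\Omega(n)$ bits of state (Jelassi et al., 2024).

Ren, Li and Liu (2024) follow this limitation from COPY to dynamic programming (DP). They show that a Mamba of size $O(m)$ solves $m$-local DP problems with CoT. Edit distance is one of their examples, with $m=O(n)$ and $O(n^2)$ generated tokens, hence total cost $O(n^3)$. The model retains both strings throughout.

Checking a copy might be much easier than making one. A random checksum detects an inexact copy, and a few more counters locate its substitutions. Insertions and deletions are different, because each one moves every later symbol. Small sketches for edit distance do exist (Belazzougui and Zhang, 2016; Bhattacharya and Koucký, 2023; Koucký and Saks, 2024). However, they rely either on a random walk whose next step depends on its own state, or on logarithmically many successive rounds of parsing. Linear sketches, by contrast, need nearly linear size (Andoni et al., 2013). A shallow stack of linear recurrences lies between these cases, so we ask: *how many recurrent layers does Mamba need to proofread a copy with little memory?*

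Our results are as follows:

- One recurrent layer needs polynomial size to recognize a single insertion, whatever its forgetting coefficients, input features and positional encoding (in Section 3);
- Two recurrent layers compute edit distance up to $k$ exactly at size $\mathrm{poly}(k,\log n)$. The main tool is a position label that cancels the shift caused by an edit and can be computed without feedback (in Section 4);
- The saving is lost if the CoT has to be the DP table (in Section 5).

## 2 Preliminaries

**Mamba Layer:** We use the block of Ren et al. (2024), with a residual connection and the SiLU activation $\sigma$:
$$\mathbf f(\mathbf X)=\mathbf W_3\big(\mathrm{SSM}(\mathbf W_1\mathbf X+\mathbf b_1)\odot\sigma(\mathbf W_2\mathbf X+\mathbf b_2)\big).$$
Its SSM module is
$$\mathbf H_t=\widetilde{\mathbf A}_t\odot\mathbf H_{t-1}+\mathbf b_t(\boldsymbol\Delta_t\odot\mathbf x_t)^T,\qquad \mathbf y_t=\mathbf H_t^T\mathbf c_t+\mathbf d\odot\mathbf x_t .$$
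Here $\mathbf b_t,\mathbf c_t$ are linear in $\mathbf x_t$, and $\boldsymbol\Delta_t$ is the Softplus of a linear function. The entries of $\widetilde{\mathbf A}_t$ have the form $e^{\Delta A}$ with $A\le0$. After flattening, the state obeys
$$h_t=a_t\odot h_{t-1}+v_t,\qquad h_0=0,\quad a_t\in[0,1]^d. \tag{1}$$

A layer is *tokenwise* if its SSM branch is the constant 1, which turns it into an MLP. Otherwise it is *recurrent*. A causal convolution of width $w$ at the input exposes the last $w$ tokens. The *size* of a model counts its parameters, state entries and convolution buffer, so it bounds the cost of one step up to a constant.

**Proofreading Task:** Let $1\le k\le n$ and $|\Sigma|\le n$. The input is $x\,|\,y\,|$, where $x,y\in\Sigma^{\le n}$. Each token carries, in binary, its symbol, the string it belongs to and its index in that string. After the input ends, the model may generate CoT tokens. It must then output $\min\{\mathrm{ed}(x,y),k+1\}$, where $\mathrm{ed}$ is edit distance with unit costs.

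The weights are drawn at random, independently of the input, and all guarantees hold for every input. Randomness is necessary, since a deterministic model needs $n$ bits even to test equality.

**Notation:** We write $x(a..b]$ for $x_{a+1}\cdots x_b$. A word has period $q$ if any two of its symbols at distance $q$ agree.

## 3 Can One Recurrent Layer Proofread a Copy?

### 3.1 Viewing a layer as a set of counters

With $a_t=1$, Eq (1) adds up features of the input. By adding during $x$ and subtracting during $y$, a layer cancels whatever the strings share. The remainder can be recovered by standard hashing.

**Lemma 1 (Recover a sparse difference).** *For all $b,Q$ there are a random map $\phi:\{0,1\}^b\to\{0,\pm1\}^{O(bQ^2)}$ and a $\mathrm{poly}(b,Q)$-time decoder such that the following holds for all $\mathcal R,\mathcal R'\subseteq\{0,1\}^b$. Given $\sum_{r\in\mathcal R}\phi(r)-\sum_{r\in\mathcal R'}\phi(r)$, the decoder either rejects or outputs a guess for $(\mathcal R\setminus\mathcal R',\mathcal R'\setminus\mathcal R)$. It outputs a wrong guess with probability at most $0.02$. If $|\mathcal R\triangle\mathcal R'|\le Q$, it outputs the right one with probability at least $0.97$.*

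The proof is in Appendix A.1. Taking $\mathcal R=\{(t,x_t)\}$ and $\mathcal R'=\{(t,y_t)\}$, we see that one layer of size $\mathrm{poly}(k,\log n)$ finds up to $k$ substitutions.

### 3.2 Limitation of one layer under insertions

A real number can store an entire string, so a lower bound must limit the resolution of the state.

**Definition 1 ($B$-Robust Model).** Let $B\ge1$. A model solves a task *$B$-robustly* if two conditions hold.

- All writes satisfy $\|v_t\|_\infty\le B$.
- For every input, with probability at least $2/3$, the answer is correct under every perturbation of $\ell_\infty$ norm at most $1/B$ applied to the state at the end of the input.

The recurrence itself is exact, and the state may grow with $n$.

**Theorem 1 (One recurrent layer needs polynomial size).** *In Eq (1), let $a_t$ and $v_t$ be arbitrary functions of $t$, the last $w$ tokens and the random seed. Let the answer be an arbitrary function of the final state, the final window and the seed. If this model $B$-robustly decides whether $\mathrm{ed}(x,y)\le1$ for binary strings of length at most $n$, then*
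$$d^4wB=\Omega\big(\sqrt n/\log^3n\big).$$

The proof is in Appendix A.2. Because the functions are arbitrary, the theorem covers any number of tokenwise layers and any CoT generated after the input.

The intuition has two parts. On a typical short stretch of the input, each coordinate either forgets almost nothing or is erased later, so the stretch contributes additively. An additive summary may notice that one of two nearby symbols has moved, but it cannot tell which one. If only the right one moved, a single insertion explains the change. If only the left one moved, it does not.

## 4 Mamba with Two Recurrent Layers to Solve Edit Distance

To apply Lemma 1, we must name the pieces of a string so that an edit changes few names. Absolute position fails, since an insertion shifts it. Counting pieces also fails, since an edit can create or destroy a piece. We build suitable names in three steps.

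The parameters $J,M,W,C,w$ and $p_1<\dots<p_J$ are fixed in Appendix A.3. We pad each string on the left with a blank symbol and regard its separator as $x_{|x|+1}$.

**Definition 2 (Anchors).** The *gram* at $s$ is $g_s=x(s-2W..s]$, also read as an integer in base $|\Sigma|+2$. Position $s$ is *rough* if $g_s$ has no period at most $W$. The *colour* of a rough position $s$ is $(\pi,\,g_s\bmod\pi)$, where $\pi$ is the least prime dividing none of $g_s-g_{s-1},\dots,g_s-g_{s-W}$. Colours are ordered lexicographically.

A position $t\le|x|$ is an *anchor* if $t-CW$ is rough and has a smaller colour than every other rough position within distance $W$ of it.

Anchors depend only on nearby symbols, so they move with the text. We next subtract from each anchor a small offset, designed to grow by exactly one after an insertion.

For each level $j=1,\dots,J$, let $u_j$ be uniform in $\{1,\dots,M\}$. Let $f_j$ be a pairwise independent $\{0,1\}$-valued hash function with $\Pr[f_j(c)=1]=p_j$. All these choices are independent.

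**Definition 3 (Labels).** For an integer $0\le\delta\le JM$, an anchor $z$ is *$(j,\delta)$-sampled* if $f_j(c)=1$ or $f_j(c+1)=1$, where $c=\lfloor(z-\delta-u_j)/W\rfloor$. For an anchor $t$, put $\delta_0(t)=0$ and
$$\delta_j(t)=\delta_{j-1}(t)+\big((z-\delta_{j-1}(t)-u_j)\bmod M\big), \tag{2}$$
where $z$ is the last $(j,\delta_{j-1}(t))$-sampled anchor with $z\le t$. If there is no such anchor, put $\delta_j(t)=\delta_{j-1}(t)$. The *label* of $t$ is $\lambda(t)=t-\delta_J(t)$.

Each level works in coordinates corrected by the sparser level before it. Once a level has absorbed a shift, the denser levels see the same data in both strings. Hence a level can go wrong only at the few of its samples that lie near the edit.

Eq (2) appears to require $J$ recurrent layers. However, $\delta$ takes only $JM+1$ values. A single layer can therefore keep the last sampled anchor for *every* pair $(j,\delta)$, and the chain can be evaluated afterwards within one token.

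**Definition 4 (Records).** Let $z_1<\dots<z_{e-1}$ be the anchors, and put $z_0=0$ and $z_e=|x|+1$. Set $\lambda(z_0)=-\infty$ and $\lambda(z_e)=+\infty$. For $1\le i\le e$, the $i$-th *record* consists of $\lambda(z_{i-1})$, $\lambda(z_i)$ and the list
$$\big(z_l-z_{l-1},\ x(z_l-w..z_l]\big),\qquad l=\max\{1,i-2k-1\},\dots,i.$$
We write $\mathcal R(x)$ for the set of records.

We prove that $k$ edits are likely to change only a few records, and that the changed records determine the distance exactly. The first recurrent layer prepares the records, and the second adds them up as in Lemma 1.

**Theorem 2 (Proofread with two recurrent layers).** *For every $1\le J\le\lceil\log_2n\rceil$ there is a Mamba with random weights, two recurrent layers and $O(1+\log J)$ tokenwise layers that outputs $\min\{\mathrm{ed}(x,y),k+1\}$ with probability at least $0.9$ on every input. It does so $8$-robustly. Its size, its largest weight and its number of CoT tokens are all*
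$$\big(k\,n^{1/J}\log n\big)^{O(1)},$$
*with an absolute constant in the exponent.*

The proof is in Appendices A.3 and A.4. With $J=\lceil\log_2n\rceil$, the size is $\mathrm{poly}(k,\log n)$ and the total cost is $n\cdot\mathrm{poly}(k,\log n)$. For $k$ up to a small power of $n$, this is less than the $n^2$ that dense attention spends on reading the input. With constant $J$, the whole network has constant depth and size $\mathrm{poly}(k)\,n^{O(1/J)}$.

Together, Theorems 1 and 2 show that, for every fixed $k\ge1$, two is the least number of recurrent layers that proofreads robustly at polylogarithmic size.

## 5 The Cost of Writing Out the DP Table

The CoT in Theorem 2 only decodes the counters. In the format of Feng et al. (2023) and Ren et al. (2024), it would instead list all values $\mathrm{dp}(i,j)=\mathrm{ed}(x(0..i],y(0..j])$. That format alone rules out the saving.

**Theorem 3 (The DP table needs linear memory).** *Suppose a recurrent model reads $x\,|\,y\,|$ and then prints the full DP table with probability at least $2/3$. Then it needs at least $n-2$ bits of state, even on binary inputs with $\mathrm{ed}(x,y)=1$.*

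The proof is in Appendix A.5. The intermediate steps can thus require exponentially more memory than the answer. Ren et al. (2024) observed, on longest increasing subsequences, that Mamba can do worse with CoT than without it. Theorems 2 and 3 give a provable way in which a prescribed CoT hurts, though they say nothing about training.

## 6 Related Work

**Limits of recurrent models:** The lower bounds for copying and retrieval of Jelassi et al. (2024) and Wen et al. (2024) count the bits in the state. Such an argument cannot give Theorem 1, because our task has small-memory streaming algorithms. Zubić et al. (2026) prove a depth hierarchy for SSMs on function composition. They also show that generalized SSMs simulate streaming algorithms if thought tokens are inserted *between* input tokens. That route could run earlier edit distance sketches, but it gives up the parallel scan over the prompt. Theorem 2 needs no such tokens. The use of selective gates as latches appears in Sarrof et al. (2024).

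**Sketches for edit distance:** Building on the random walk of Chakraborty et al. (2016), sketches of size $\tilde O(k^8)$, $\tilde O(k^3)$ and $\tilde O(k^2)$ were given by Belazzougui and Zhang (2016), Jin et al. (2021) and Kociumaka et al. (2021). Bhattacharya and Koucký (2023) obtain $\tilde O(k^2)$ by recursive decomposition, and Koucký and Saks (2024) obtain $k\,2^{O(\sqrt{\log n\log\log n})}$. We take from this literature the plan of reducing to sparse recovery. Our sketch is larger than these, and our contribution is to compute it with two scans.

The lower bound closest to Theorem 1 is that of Andoni et al. (2013) for linear sketches. Ours has a smaller exponent and assumes robustness, but it allows nonlinear window features and input-dependent forgetting.

**Borrowed techniques:** Our anchors are a form of locally consistent parsing. They use colour reduction in the style of Cole and Vishkin (1986) and Linial (1992), and they treat periodic text as synchronizing sets do (Kempa and Kociumaka, 2019). The geometric sampling resembles a skip list (Pugh, 1990). Evaluating a chain by composing tables goes back to Ladner and Fischer (1980). The telescoping of entropies in Appendix A.2 is familiar from random walks (Kaimanovich and Vershik, 1983).

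## 7 Limitations

We have determined how many recurrent layers Mamba needs to proofread with little memory. The result concerns expressive power: we ran no experiments and do not claim that training finds the construction. The polynomial in Theorem 2 has a large degree, which we did not optimize.

The construction uses binary position indices and a convolution wider than those used in practice. A third recurrent layer can replace the convolution (Remark 1). We do not know whether polylogarithmic size is possible with a constant number of tokenwise layers. Theorem 1 does not cover negative or non-diagonal transitions, and it is vacuous once $B\ge\sqrt n$.

## A Appendix

### A.1 Proof of Lemma 1

Hash $r$ to a bucket by a random affine map over $\mathbb F_2$. The number of buckets is the least power of two that is at least $20Q^2$. The vector $\phi(r)$ holds $(1,r)$ in that bucket and zero in the others.

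It also has ten check coordinates $\xi(r)=(-1)^{P(r)}$, each with an independent random polynomial $P$ of degree at most 3 over $\mathbb F_2$. These signs are 4-wise independent.

The decoder rejects if some entry exceeds $Q$ in absolute value. It also rejects unless every nonzero bucket equals $\pm(1,r)$ for some $r$ that hashes to it. Otherwise the buckets define a guess, which is output if it reproduces all ten check coordinates.

If $|\mathcal R\triangle\mathcal R'|\le Q$, two of these elements share a bucket with probability at most $1/40$. When none do, decoding succeeds.

The guess is independent of the signs. If it is wrong, the discrepancy in one check is $Z=\sum_r\nu_r\xi(r)$ for a fixed $\nu\ne0$. As in Alon et al. (1999), $\mathbb EZ^4\le3(\mathbb EZ^2)^2$, so $\Pr[Z\ne0]\ge1/3$ by Cauchy–Schwarz. A wrong guess therefore passes with probability at most $(2/3)^{10}<0.02$. ∎

### A.2 Proof of Theorem 1

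Notation introduced in this subsection is local to it. Suppose that $d^4wB\le c_0\sqrt n/\ln^3n$, where $c_0$ is a small constant and $n$ is large. Put
$$N=\lceil10^5d\ln n\rceil,\qquad m=1000(N+w),\qquad \ell=3mN,\qquad G=\lfloor(n-1)/\ell\rfloor,$$
$$L=\lfloor G/(200d)\rfloor,\qquad \eta=14\ln n/L,\qquad \tau=1000d\eta,\qquad R=3nB.$$
Then $\ell=O(d^2w\log^2n)$ and $\tau=O(d^2\ell\log n/n)$, and we have $1/n\le\tau<1$. Every state coordinate is bounded by $R$.

**Step 1: The inputs.** Let $|x|=G\ell$ and $|y|=G\ell+1$. Divide the first $G\ell$ indices into $G$ *groups*, each consisting of $N$ *sites* of length $3m$. The middle third of a site is its *core*. Choose a special site $i$ uniformly at random, and place ones as follows.

- For each site $j\ne i$, choose $z_j$ uniformly in its core. Put a 1 at $z_j$ in $x$. Put a 1 in $y$ at $z_j$ if $j<i$, and at $z_j+1$ if $j>i$.
- In site $i$, choose $z,z'$ independently and uniformly in the core. Put ones at $z,z'$ in $x$, and at $z,z'+1$ in $y$.

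All other symbols are 0. The window at a time within a site contains no ones from other sites, and the final window is constant.

Except with probability $0.003$, we have $|z-z'|>w$. In that case
$$\mathrm{ed}(x,y)\le1\iff z<z'.$$
Indeed, a single edit would have to insert a 0, and this shifts exactly a suffix of the ones.

Fix a seed for which the model is robustly correct with probability at least $2/3$ over these inputs.

**Step 2: Each coordinate forgets little or is erased later.** Fix a coordinate and one of the two strings. The *leak* of a group is $\theta=\sum_t(1-a_t)$, summed over the group's positions in that string. The *reference law* of a group is its law when it lies after the special site.

Call a group *hot* for this coordinate and string if $\mathbb E\min\{\theta,1\}\ge\eta$ under the reference law. Call it *bad* if it is among the last $L$ hot groups for some coordinate and string. At most $2dL\le G/100$ groups are bad. Condition on the special site lying in a group $g$ that is not bad.

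Suppose first that $g$ is hot for a given coordinate and string. Then $L$ later groups are hot too. They are independent and follow the reference law. Over any one group,
$$\prod_ta_t\le e^{-\theta}\le1-\tfrac12\min\{\theta,1\}.$$
So the product of the gates after $g$ in that string has mean at most $(1-\eta/2)^L\le n^{-7}$. By Markov's inequality, all such products are at most $n^{-5}$, except with probability $2d/n^2\le0.001$.

Now fix a string and consider the coordinates for which $g$ is not hot. Under the reference law, one of them has leak above $\tau$ with probability at most $d\eta/\tau=0.001$.

Form two configurations of $g$ by erasing one or the other of the two special ones. In $x$, each has the reference law. In $y$, each is within total variation $N/m\le0.001$ of it. When $|z-z'|>w$, every actual window equals the corresponding window in one of the two configurations, so the actual leak is at most the sum of their leaks. Over both strings, all these leaks are therefore at most $2\tau$, except with further probability $0.006$.

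For a fixed coordinate, let $\theta_x,\theta_y$ be the actual leaks of $g$. Let $\alpha_x$ be the product of the gates between the two occurrences of $g$, and let $\alpha_y$ be the product of those after the second. Leaks are at most $n$, and $\tau\ge1/n$. Hence, with overall probability at least $0.98$, we have $|z-z'|>w$ and, in every coordinate,
$$\alpha_r\theta_r\le2\tau,\qquad \alpha_r\theta_r^2\le4\tau^2\qquad(r=x,y). \tag{3}$$

**Step 3: The group acts additively.** Condition on $g$ and on all ones outside it. The special site remains uniform within $g$.

Any gates in $[0,1]$ with leak $\theta$ satisfy $1-\theta\le\prod a_t\le1-\theta+\theta^2$. So $\ell$ steps with leak $\theta$ and total write $v=\sum v_t$ send a state $h$ with $|h|\le R$ to
$$h+v-\theta h+E,\qquad |E|\le\theta(R\theta+\ell B).$$
They move $h$ by at most $R\theta+\ell B$.

Fix a coordinate. Let $P$ and $P'$ be its values just before and just after $g$ in $x$. Its value just before $g$ in $y$ is $P''+\alpha_x(P'-P)$, where $P''$ is the value obtained by skipping $g$ in $x$. The quantities $P,P'',\alpha_x,\alpha_y$ are fixed by the conditioning, and $|P|,|P''|\le R$. Applying the expansion twice, the final value equals
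$$\mathrm{const}+\alpha_x\alpha_y(v_x-\theta_xP)+\alpha_y(v_y-\theta_yP'') \tag{4}$$
plus the error
$$\alpha_x\alpha_yE_x+\alpha_yE_y-\alpha_x\alpha_y\theta_y(P'-P).$$
Under (3), this error has absolute value at most
$$3(4R\tau^2+2\tau\ell B)=O(Bd^8w^2\log^6n/n)\le\frac1{2B}.$$

Expression (4) is a sum of functions of single windows, and each window contains at most one 1. Collecting the coordinates, it can be written as
$$h^*+\sum_{s:\,x_s=1}F(s)+\sum_{s:\,y_s=1}F'(s),$$
where $s$ ranges over $g$ and $\|F(s)\|_\infty,\|F'(s)\|_\infty\le w(2B+R)$.

Round $F$ and $F'$ to multiples of $1/(10(N+1)B)$. This changes the sum by at most $1/(10B)$. Number the sites of $g$ from 1 to $N$ and define, for all outcomes,
$$U_i=F(z)+F'(z)+\sum_{j<i}\big(F(z_j)+F'(z_j)\big),$$
$$V_i=F(z')+F'(z'+1)+\sum_{j>i}\big(F(z_j)+F'(z_j+1)\big).$$
On the event of Step 2, the vector $h^*+U_i+V_i$ is within $1/B$ of the final state. By robustness, the read-out applied to this vector predicts whether $z<z'$ with overall probability at least $2/3-0.02>0.6$.

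**Step 4: The sums do not reveal the order.** Keep the conditioning of Step 3. Each coordinate of $U_i$ takes $O(N^2wnB^2)\le n^4$ values, so its entropy satisfies $H(U_i)\le4d\ln n$.

For fixed $i$, the vector $U_i$ is a function of $z$ plus an independent vector distributed as $U_{i-1}$, where $U_0=0$. Thus
$$I(z;U_i)=H(U_i)-H(U_{i-1}),$$
and these terms sum to at most $4d\ln n$. The same argument from the other end applies to $I(z';V_i)$.

The pairs $(z,U_i)$ and $(z',V_i)$ are independent. So the average over $i$ of $I(z,z';U_i,V_i)$ is at most $8d\ln n/N\le8\cdot10^{-5}$. By Pinsker's inequality, the joint law is on average within total variation $0.01$ of the law in which $(z,z')$ is independent of $(U_i,V_i)$. Under that law, no predictor succeeds with probability above $1/2+1/m$.

The actual success probability is therefore below $0.52$ for every value of the conditioning. This contradicts Step 3. ∎

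### A.3 Properties of Anchors, Labels and Records

We choose the parameters in the following order.

- Let $\varepsilon=1/(20k)$ and $K=8J/\varepsilon$.
- Let $\rho$, $M$ and $W$ be the least powers of two with $\rho\ge\max\{2,n^{1/J}\}$, $M\ge35\rho K^3$ and $W\ge2JM$.
- Let $C\ge2$ bound the number of colours, and let $w=(2C+2)W$.
- Let $p$ be the largest power of two with $p\le\varepsilon/(24w)$. For $0\le j\le J$, put $p_j=p\rho^{j-J}$ and $N_j=K/p_j$.

Note that $M$ divides $W$ and that $N_0\ge n$. To obtain $f_j$, apply a random affine map over $\mathbb F_2$ with $\log_2(1/p_j)$ output bits to a binary encoding of the argument, and test whether the result is zero.

The differences in Definition 2 are nonzero, since $g_s=g_{s-q}$ would give $g_s$ the period $q$. Together they have at most $2W^2\log_2(|\Sigma|+2)$ prime factors. So we may take $C=\mathrm{poly}(W,\log n)$.

Below, "polynomial" means $(k\rho\log n)^{O(1)}$. The numbers $M,W,w,N_J$ are polynomial, as is the bit length of a record.

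We use two published results.

- **Fine and Wilf (1965).** A word with periods $q,q'$ and length at least $q+q'-\gcd(q,q')$ has period $\gcd(q,q')$.
- **Landau and Vishkin (1988).** One can compute $\min\{\mathrm{ed}(X,Y),k+1\}$ with $O(k^2)$ operations on indices and $O(k^2)$ queries for the longest common prefix of a suffix of $X$ and a suffix of $Y$.

**Lemma 2 (Anchors).**

1. *Whether $t$ is an anchor depends only on $x(t-w..t]$.*
2. *Distinct anchors are more than $W$ apart, and their labels are strictly increasing.*
3. *Each segment $x(z_{i-1}..z_i]$ is determined by its length and by $x(z_i-w..z_i]$. It consists of a possibly empty word with a period at most $W$, followed by at most $w$ symbols.*

*Proof.* The anchor test reads only the last $(C+4)W\le w$ symbols, which gives part 1.

Two anchors within distance $W$ would yield two colours, each smaller than the other. Since $0\le\delta_J\le JM<W$, part 2 follows.

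For part 3, first observe that rough positions $s<s'$ within distance $W$ have different colours, because the prime of $s'$ does not divide $g_{s'}-g_s$. Starting from a rough $s$, repeatedly move to a rough position of smaller colour within distance $W$. After at most $C-1$ moves we stop at a local minimum $s^*$. Either $s^*+CW$ is an anchor or it exceeds $|x|$. In both cases some $z_l$ lies in $[s,s+2CW)$.

Hence no position in $(z_{i-1},z_i-2CW]$ is rough. Consecutive grams in this range have least periods at most $W$ and overlap in $2W-1$ symbols. By Fine and Wilf, their least periods are equal, so the whole range has this period.

If the segment has length at most $w$, it lies inside the window. Otherwise the first $2W$ symbols of the window form the gram $g_{z_i-2CW}$, which determines the periodic part. ∎

Definition 3 applies to any set of positions in place of the anchors. Call a position $z$ *$j$-sure* if $f_j(\lfloor z/W\rfloor)=1$. Call it a *$j$-candidate* if $f_j(\lfloor z/W\rfloor+i)=1$ for some $i\in\{-1,0,1\}$.

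Since $1\le\delta+u_j\le W$, the index $c$ in Definition 3 is either $\lfloor z/W\rfloor-1$ or $\lfloor z/W\rfloor$. This remains true when the test is applied at $z+1$. Consequently, whether or not a point is shifted by one, a sure point is sampled for every $\delta$, and a non-candidate is sampled for none.

**Lemma 3 (Labels absorb a shift).** *Let $\mathcal A\cup\mathcal B\subseteq[1,n]$ have gaps larger than $W$, with $\mathcal A$ entirely before $\mathcal B$. Compute labels $\lambda$ from $\mathcal A\cup\mathcal B$, and labels $\lambda'$ from $\mathcal A\cup(\mathcal B+1)$. Then $\lambda'=\lambda$ on $\mathcal A$. With probability at least $1-\varepsilon/2$, we also have $\lambda'(t+1)=\lambda(t)$ for all $t\in\mathcal B$ other than its first $N_J$ points.*

*Proof.* The claim about $\mathcal A$ holds because labels depend only on the past.

Let $\mathcal A_j$ consist of the last $N_j$ points of $\mathcal A$, and $\mathcal B_j$ of the first $N_j$ points of $\mathcal B$, taking all points if there are fewer. Then $\mathcal B=\mathcal B_0\supseteq\dots\supseteq\mathcal B_J$. Let $\mathcal C_j$ be the set of $j$-candidates in $\mathcal A_j\cup\mathcal B_{j-1}$, and let $\mathcal V_j=\{\delta_{j-1}(t):t\in\mathcal B_{j-1}\}$. We require two events for every $j\ge1$:

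- (E1) Each of $\mathcal A_j,\mathcal B_j$ that has $N_j$ points contains a $j$-sure point.
- (E2) For all $z\in\mathcal C_j$ and $\delta\in\mathcal V_j$, we have $(z-\delta-u_j)\bmod M\notin\{0,M-1\}$.

*Probability of the events.* Distinct points have distinct values of $\lfloor z/W\rfloor$. The number of sure points among $N_j$ points therefore has mean $K$ and variance at most $K$. By Chebyshev's inequality, (E1) fails for some $j$ with probability at most $2J/K=\varepsilon/4$.

For (E2), we have
$$\mathbb E|\mathcal C_j|\le3p_j(N_j+N_{j-1})\le5\rho K.$$
The value $\delta_{j-1}(t)$ can differ from its value at the preceding point only if $t$ is an $i$-candidate for some $i<j$. Hence
$$\mathbb E|\mathcal V_j|\le1+3N_{j-1}\sum_{1\le i<j}p_i\le7K.$$
The set $\mathcal V_j$ depends only on levels below $j$, and $\mathcal C_j$ depends only on $f_j$. So $\mathcal V_j$, $\mathcal C_j$ and $u_j$ are independent. Thus (E2) fails for some $j$ with probability at most $J\cdot35\rho K^2\cdot2/M\le\varepsilon/4$.

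*Induction over levels.* Assume both events, and put $e_j(t)=\delta'_j(t+1)-\delta_j(t)$ for $t\in\mathcal B$. We claim that $e_j(t)\in\{0,1\}$, and that $e_j(t)=1$ whenever $t\notin\mathcal B_j$. For $j=0$ this is immediate.

Fix $j\ge1$ and $t\in\mathcal B$. In the two computations, a point $z\le t$ enters the sampling test and Eq (2) through the respective numbers
$$r=z-\delta_{j-1}(t)-u_j,\qquad r'=r+\mathbb 1[z\in\mathcal B]-e_{j-1}(t).$$

Suppose $t\notin\mathcal B_{j-1}$. Then $e_{j-1}(t)=1$, so $r'=r$ for every $z\in\mathcal B$. By (E1), a sure point of $\mathcal B$ precedes $t$. Both computations therefore select the same point of $\mathcal B$ and add the same amount. So $e_j(t)=1$.

Suppose $t\in\mathcal B_{j-1}$. By (E1), any point selected in either computation lies in $\mathcal A_j\cup\mathcal B_{j-1}$, and hence in $\mathcal C_j$. For $z\in\mathcal C_j$, (E2) and $|r'-r|\le1$ give $\lfloor r/M\rfloor=\lfloor r'/M\rfloor$. Since $M$ divides $W$, also $\lfloor r/W\rfloor=\lfloor r'/W\rfloor$. So both computations select the same point $z$, or both select none.

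If they select none, then $e_j(t)=e_{j-1}(t)$. Otherwise
$$e_j(t)=e_{j-1}(t)+r'-r=\mathbb 1[z\in\mathcal B].$$
If moreover $t\notin\mathcal B_j$, a sure point of $\mathcal B_j$ precedes $t$. Then $z$ exists and lies in $\mathcal B$, so $e_j(t)=1$.

This proves the claim, and the case $j=J$ gives the lemma. ∎

**Lemma 4 (Few records change).** *Let $Q=2k(w+N_J+2k+2)$. If $\mathrm{ed}(x,y)\le k$, then $|\mathcal R(x)\triangle\mathcal R(y)|\le Q$ with probability at least $0.95$.*

*Proof.* Consider a single edit from $uav$ to $ua'v$, where $|a|,|a'|\le1$. By symmetry, assume that the shift $|a'|-|a|$ is 0 or 1.

Let $\mathcal A$ be the anchors of the first string that lie in $u$. Let $\mathcal B$ be those whose window lies inside $v$. By Lemma 2, the second string has the anchors $\mathcal A$ and the shifted $\mathcal B$, and each string has at most $w$ further anchors.

The probability that some further anchor is a candidate at some level is at most
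$$2w\cdot3\sum_{j\ge1}p_j\le12wp\le\varepsilon/2.$$
If none is, these anchors have no effect on other labels. When the shift is 1, we also apply Lemma 3. So, with probability at least $1-\varepsilon$, corresponding labels agree on $\mathcal A$ and on all but the first $N_J$ points of $\mathcal B$.

In that case, all records ending in $\mathcal A$ are common to the two strings. So is every record, including the last, whose endpoint is preceded by at least $N_J+2k+2$ points of $\mathcal B$. At most $w+N_J+2k+2$ records of each string remain.

Finally, transform $x$ into $y$ by at most $k$ edits, performing deletions first so that all lengths stay at most $n$. The union bound and the triangle inequality complete the proof. ∎

**Lemma 5 (Changed records determine the distance).** *For every seed and all $x,y$, one can compute $\min\{\mathrm{ed}(x,y),k+1\}$ from $\mathcal R(x)\setminus\mathcal R(y)$ and $\mathcal R(y)\setminus\mathcal R(x)$, in time polynomial in $k$ and their bit length.*

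*Proof.* Appending the separator to both strings does not change their distance. View a record as an edge from its first label to its second, carrying its last segment. By Lemma 2, the records of each string form a strictly increasing path from $-\infty$ to $+\infty$, and this path spells the string.

The common edges occur in the same order in both paths. Removing them leaves maximal chains, which pair up according to their end labels. Let $(X_a,Y_a)$ be the words spelled by the paired chains, and put
$$D=\sum_a\mathrm{ed}(X_a,Y_a).$$
Common edges carry equal segments, so $D\ge\mathrm{ed}(x,y)$.

Now assume $\mathrm{ed}(x,y)\le k$. Choose an optimal alignment that, proceeding from the left, matches the next two symbols whenever they are equal. One exists because $\mathrm{ed}(cu,cv)=\mathrm{ed}(u,v)$ for any symbol $c$. Extend it to the left by matching blanks.

Take a common record, with index $i$ in $x$, and let $z_i+\kappa$ be its endpoint in $y$. We claim that the alignment passes through both $(z_{i-1},z_{i-1}+\kappa)$ and $(z_i,z_i+\kappa)$.

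If the record lists fewer than $2k+2$ segments, it describes the whole prefix of each string. The prefixes are then equal, and the claim follows.

Otherwise $z_{i-1}$ is an anchor, and equality of its label in the two strings gives $|\kappa|\le JM$. Also, $x$ agrees with $y$ at shift $\kappa$ throughout $(z_{i-2k-1}-w,\,z_i]$. This range contains the rough grams ending at $z_l-CW$ for $l=i-1,i-3,\dots,i-2k-1$.

These $k+1$ grams are disjoint, so the alignment matches one of them without any edit, at some shift $\kappa'$ with $|\kappa'|\le k$. That gram occurs in $y$ at both shifts. If $\kappa\ne\kappa'$, it has the period $|\kappa-\kappa'|\le JM+k\le W$, which contradicts roughness. Hence $\kappa=\kappa'$, and the alignment keeps matching from that gram up to $z_i$. This proves the claim.

Cutting the optimal alignment at all these points gives $D\le\mathrm{ed}(x,y)$. So $\min\{D,k+1\}$ is the required answer in every case.

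It remains to compute this value without expanding long segments. By Lemma 2, each $X_a$ and $Y_a$ is given as a concatenation of polynomially many pieces with periods at most $W$, counting single symbols as pieces. By Fine and Wilf, two pieces that agree on $2W$ consecutive symbols continue to agree until one of them ends. A longest common prefix query thus takes polynomial time, and the algorithm of Landau and Vishkin applies. ∎

### A.4 Proof of Theorem 2

Apply Lemma 1 to $\mathcal R(x)$ and $\mathcal R(y)$, with the $Q$ of Lemma 4. Output $k+1$ if the decoder rejects. Otherwise run the algorithm of Lemma 5, with a polynomial time limit in case the guess is malformed. The error probability is at most $0.05+0.03$ if $\mathrm{ed}(x,y)\le k$, and at most $0.02$ otherwise.

We first implement this procedure with threshold gates, counters and latches. A *latch* keeps its contents until a control bit tells it to overwrite them. We use the standard fact that addition, comparison, counting, parity, residues modulo small numbers and table lookup have constant-depth threshold circuits of polynomial size and weight. The seed is built into these circuits.

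**Block 1: Detect events.** Mask the window so that symbols before the current string become blanks. From the window and the index, compute whether the current position is an anchor. For every pair $(j,\delta)$, also compute whether it is a $(j,\delta)$-sampled anchor. This takes constant depth.

**Block 2: Retain recent events (first recurrent layer).** Fix one type of event and a number $r$. Keep one latch for each pair $(\pi,a)$, where $\pi$ is among the first $r\lceil\log_2(n+1)\rceil+1$ primes and $a$ is a residue modulo $\pi$. An event at index $t\equiv a\pmod\pi$ overwrites that latch with $t$ and the current window.

One of the last $r$ events is lost modulo $\pi$ only if $\pi$ divides its distance to a later event. There are fewer than $r$ such distances, and each has at most $\log_2(n+1)$ prime factors. So the event survives in some latch. The last $r$ events are therefore those with the $r$ largest distinct stored indices, and they can be extracted in constant depth.

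Using separate latches for $x$ and $y$, we retain the last $2k+3$ anchors. For every $(j,\delta)$, we also retain the last two $(j,\delta)$-sampled anchors. All control bits come from Block 1, so this is a single recurrent layer.

**Block 3: Assemble the record.** At $z_i$, the latches give the last $(j,\delta)$-sampled anchor up to $z_i$ and up to $z_{i-1}$, for every $(j,\delta)$. For each of these two points that is an anchor, compute in parallel the $J$ tables $\delta_{j-1}\mapsto\delta_j$ of Eq (2). Each table has at most $JM+1$ entries. Composing them along a balanced binary tree gives the label in depth $O(1+\log J)$. The rest of the record, and its image under $\phi$, take constant depth.

**Block 4: Add the records (second recurrent layer).** At every anchor and separator, counters add $\phi(\text{record})$ during $x$ and subtract it during $y$.

**Block 5: Decode with CoT.** The decoder needs only the comparisons of each counter with the integers in $[-Q-1,Q+1]$. As a function of these bits, it is a Boolean circuit of polynomial size.

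After the second separator, the model generates one token (gate number, value) per gate, in topological order. The first recurrent layer has one extra latch per gate, which stores the value when that token is read back. The other latches and the counters stay unchanged. A constant-depth circuit computes the next token from the current token, the stored values and the counters. The last token is the answer.

**Realization by Mamba layers.** Each layer writes to fresh coordinates of the residual stream, which also carries a constant 1. Let $\Gamma\ge1$ be a large number.

- *Threshold gates.* Suppose a gate fires when an integer $s$ is at least 1, and we are given $\tilde s$ with $|\tilde s-s|\le1/4$. A tokenwise layer computes
$$\frac{\sigma(\Gamma(8\tilde s-3))-\sigma(\Gamma(8\tilde s-5))}{2\Gamma}.$$
With ReLU in place of $\sigma$, this is exactly the value of the gate. Both arguments have absolute value at least $\Gamma$, and $|\sigma(u)-\mathrm{ReLU}(u)|\le|u|e^{-|u|}$. So the error is at most $e^{-\Gamma}$.
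- *Latches.* Use state dimension one per channel, $\mathbf b_t=\mathbf c_t=1$, $\mathbf d=0$, and a gated branch equal to 1. For a control bit $\chi$ and a data bit $\beta$, take $A=-1$, $\Delta=\mathrm{Softplus}(\Gamma(2\chi-1))$ and channel input $\beta/\Gamma$. If $\chi=1$, the new state is $\beta+O(e^{-\Gamma})$. If $\chi=0$, the state changes by $O(e^{-\Gamma})$. Both statements remain true when the bits carry errors of $e^{-\Gamma}$.
- *Counters.* Use the same module with $A=0$ and $\Delta=\ln2$, and take the increment divided by $\ln2$ as channel input.

Pass each state coordinate through its own threshold gates before any other use. Let $S$ be a polynomial bound on the circuit sizes, the circuit weights and the CoT length. Over the whole run, each state coordinate accumulates error $O((n+S)e^{-\Gamma})$.

A suitable $\Gamma=O(\log(nS))$ keeps this error below $1/8$ and keeps the input error of every other gate below $1/4$. By induction over time and layers, all gates are then simulated correctly. This remains true after an additional perturbation of the states by $1/8$. All writes have absolute value at most 2, so the model is 8-robust.

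Since $\rho\le2n^{1/J}$, the size, weights and CoT length are as stated. ∎

**Remark 1.** Apply Block 2 with $r=w$, treating every position as an event and storing only its index and symbol. This recovers the window. So three recurrent layers suffice in the convolution-free architecture of Ren et al. (2024).

### A.5 Proof of Theorem 3

For $y\in\{0,1\}^{n-1}$, let $x=0y$, so that $\mathrm{ed}(x,y)=1$. We show that different strings $y$ give different tables. For $i\le j$, we have $\mathrm{dp}(i,j)=j-i$ exactly when $x(0..i]$ is a subsequence of $y(0..j]$.

Suppose $y$ and $y'$ first differ at position $j$. Then the two inputs share $y(0..j-1]$ and $x(0..j]$. Let $i\le j$ be least such that $x(0..i]$ is not a subsequence of $y(0..j-1]$. This index is the same for both inputs.

Now $x(0..i]$ is a subsequence of $y(0..j]$ if and only if $y_j=x_i$. This holds for exactly one of $y$ and $y'$, so their tables differ at $(i,j)$.

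Some fixing of the model's randomness is correct on at least $\frac23\cdot2^{n-1}$ of these inputs. They must lead to distinct states, which requires at least $n-2$ bits. ∎
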